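\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}

\title{Strong convergence to zeros of $m$-accretive operators in $L^1$ spaces}
\author{Claude}
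\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We construct an iteration that converges strongly to a zero of every $m$-accretive operator on a separable $L^1$ space, provided only that a zero exists, and we compute a uniform rate of metastability for it. For operators with order-preserving resolvents, we show that the viscosity approximation method with errors becomes strongly convergent when its convex combinations are taken between distribution functions. In the Halpern case this means replacing averaging by pointwise sorting. In contrast, no Borel method finds zeros of all $m$-accretive operators in $c_0$, in $C[0,1]$, or in a certain closed subspace of $\ell^1$.
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and $A:X\to 2^X$ be an $m$-accretive operator having a zero. Firmino and Leu\c{s}tean \cite{FirLeu24} considered the viscosity approximation method with errors
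\begin{equation}\label{def-VAMe}
\mathrm{VAMe}\qquad x_0=x,\quad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{\lambda_n}x_n+e_n,
\end{equation}
in which $f$ is a contraction, $\alpha_n\in[0,1]$, $\lambda_n>0$, $e_n\in X$, and $J^A_\lambda$ denotes the resolvent of $A$. A constant $f$ gives the Halpern-type proximal point algorithm (HPPA). They obtained rates of asymptotic regularity for \eqref{def-VAMe} that are valid in every Banach space.

Asymptotic regularity is the first half of a proof of strong convergence. The second half has required geometric assumptions on $X$. Reich \cite{Rei80} proved that $J^A_\lambda x$ converges to a zero as $\lambda\to\infty$ if $X$ is uniformly smooth. The convergence theorems for viscosity and Halpern-type iterations \cite{Mou00,Xu04,AoyToy17,XuAltAlzChe22} and their quantitative versions \cite{Koh11,KohSip21,Koh20} assume smoothness or convexity of the norm. The same division appears in the recent work of Dumitru and Leu\c{s}tean \cite{DumLeu26a,DumLeu26b}, where asymptotic regularity is obtained in general spaces and metastability in Hilbert spaces.

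These results leave out $L^1$, although it is the space in which scalar conservation laws and the porous medium equation are governed by accretive operators (see \cite{Bar10}). The obstacle goes beyond the lack of smoothness. The fixed point property, recently announced for all reflexive spaces \cite{Ope26}, fails in $L^1$ even for weakly compact convex sets, by Alspach's example \cite{Als81}. As a consequence, the zero set of $A$ can consist of two points, and \eqref{def-VAMe} can stay away from both for all choices of $(\alpha_n)$ and $(\lambda_n)$ (Example~\ref{ex-Alspach}). The positive results that apply to $L^1$ assume more, for instance norm compactness \cite{Ish76}, compactness in measure \cite{Len91}, or that the mappings are affine isometries \cite{BadGelMon12}. Krengel and Lin \cite{KreLin87} proved weak convergence of ergodic averages for order-preserving nonexpansive mappings that do not increase the $L^\infty$ norm. To our knowledge, no method was known to converge for all $m$-accretive operators on $L^1$ with a zero.

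In this paper we give such a method and show that the result is specific to $L^1$.
\begin{enumerate}
\item In every separable space $L^1(\mu)$ there is an iteration, using one new value of $J_1^A$ at each step, that converges strongly to a zero of $A$ whenever $A$ has one. It has a rate of metastability that depends on $A$ only through the position of one zero (Theorem~\ref{thm-main}).
\item If $f$ and the resolvents preserve order, VAMe can be run on distribution functions. Under hypotheses on the parameters used in \cite{FirLeu24} for asymptotic regularity, the quantiles of the iterates then converge strongly to zeros of $A$, at all levels outside a countable set (Theorem~\ref{thm-sorted}). For the HPPA this gives the explicit recursion \eqref{def-sHPPA}.
\item No Borel method, even one with nested or weak limits, finds zeros of all $m$-accretive operators in $c_0$, in $C(M)$ for an infinite compact metric space $M$, or in a certain closed subspace of $\ell^1$ (Theorem~\ref{thm-negative}). In particular, in the first result $m$-accretivity cannot be weakened to the range condition of \cite{XuAltAlzChe22}.
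\end{enumerate}
The iteration in the first result samples the resolvent along a dense sequence, and we make no claim about its efficiency. The one in the second result needs no such sampling.

The proofs use the classical embedding of $L^1$, with the square root of its metric, into a Hilbert space. Brenier \cite{Bre09} used level sets in this way to turn scalar conservation laws into contraction semigroups on $L^2$, and Lemma~\ref{lem-lift} is an abstract form of his idea. In the Hilbert space we approximate attractive points, in the sense of Takahashi and Takeuchi \cite{TakTak11}, by outer projections in the manner of Haugazeau (see \cite{BauCom17}). The main new step is the way back to $L^1$: truncating a zero between two symmetric quantiles of an attractive point gives another zero (Proposition~\ref{prop-key}). This is analogous to the persistency theorem of Nemhauser and Trotter \cite{NemTro75} in integer programming. For the computability of fixed points in uniformly convex spaces, a question related to our third result, we refer to Neumann \cite{Neu15}.

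\section{Preliminaries}

An operator $A:X\to2^X$ is \emph{accretive} if $\|x-y\|\le\|x-y+\gamma(u-v)\|$ whenever $u\in Ax$, $v\in Ay$, and $\gamma>0$. It is \emph{$m$-accretive} if, in addition, $\Id+\gamma A$ is onto for all $\gamma>0$. In this case each resolvent $J_\gamma^A=(\Id+\gamma A)^{-1}$ is a nonexpansive self-mapping of $X$ whose fixed point set is the closed set $\zer A=\{z\mid 0\in Az\}$. Moreover (see \cite[Lemma 2.1]{FirLeu24}), for all $x\in X$ and $\gamma,\lambda>0$,
\begin{equation}\label{J-ineq}
J^A_\lambda x=J^A_\gamma\Big(\frac\gamma\lambda x+\Big(1-\frac\gamma\lambda\Big)J^A_\lambda x\Big),\qquad
\|J^A_\gamma x-J^A_\lambda x\|\le\Big|1-\frac\gamma\lambda\Big|\,\|x-J^A_\lambda x\|.
\end{equation}

If $S:X\to X$ is nonexpansive, then $A=\Id-S$ is $m$-accretive, $\zer A=\Fix(S)$, and $J^A_\lambda x$ is the fixed point of the contraction $y\mapsto(x+\lambda Sy)/(1+\lambda)$. Hence the resolvents preserve every closed convex $S$-invariant set, and on $L^1$ they preserve order if $S$ does.

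The following is Alspach's mapping \cite{Als81}, translated and extended to the whole space.

\begin{example}\label{ex-Alspach}
Let $X=L^1[0,1]$, $c(r)=\max\{-1,\min\{r,1\}\}$, and
\[
(Sx)(t)=c\big(2x(2t)+1\big)\ \text{ for }t<\tfrac12,\qquad (Sx)(t)=c\big(2x(2t-1)-1\big)\ \text{ for }t\ge\tfrac12.
\]
As $c$ is nondecreasing and $c(2r+1)+c(2r-1)=2c(r)$, the mapping $S$ is order-preserving and nonexpansive, and it preserves $C_0=\{x\mid |x|\le1,\ \int x=0\}$. The measure of $\{|Sx|<1\}$ is at most half that of $\{|x|<1\}$. So a fixed point satisfies $|x|=1$, and then $x(t)=x(2t \bmod 1)$. By ergodicity, the zeros of $A=\Id-S$ are the constants $1$ and $-1$. For $x=0$, $f=0$, and $e_n=0$, the iteration \eqref{def-VAMe} remains in $C_0$, so not even a weak cluster point of it is a zero.
\end{example}

\section{Quantitative notions and lemmas}

A \emph{rate of metastability} of a sequence $(y_n)$ in $X$ is a mapping $\Phi:\N\times\N^\N\to\N$ with the following property: for all $k\in\N$ and $g:\N\to\N$ there is $n\le\Phi(k,g)$ such that $\|y_i-y_l\|\le\frac1{k+1}$ for all $i,l\in[n,n+g(n)]$. We write $\tilde g(n)=n+g(n)$, and $\tilde g^{(N)}$ for the $N$-th iterate of $\tilde g$.

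We shall prove a stronger property. We call $N:\N\to\N$ a \emph{fluctuation bound} for $(y_n)$ if, for every $k$, the set $\N$ can be partitioned into at most $N(k)$ intervals such that $\|y_i-y_l\|\le\frac1{k+1}$ whenever $i$ and $l$ lie in the same interval.

\begin{lemma}\label{lem-fluct}
A sequence with fluctuation bound $N$ is Cauchy, and $\Phi(k,g)=\tilde g^{(N(k))}(0)$ is a rate of metastability of it.
\end{lemma}
\begin{proof}
One interval of each partition is infinite, which gives the Cauchy property. There are fewer than $N(k)$ passages from one interval to the next. So one of the blocks $[\tilde g^{(i)}(0),\tilde g^{(i+1)}(0)]$, $i<N(k)$, lies in a single interval.
\end{proof}

\begin{lemma}[Xu \cite{Xu02}]\label{lem-Xu}
Let $t_n,c_n\ge0$, $a_n\in[0,1]$, and $b_n\in\R$ satisfy $t_{n+1}\le(1-a_n)t_n+a_nb_n+c_n$ for all $n$. If $\sum a_n=\infty$, $\limsup b_n\le0$, and $\sum c_n<\infty$, then $t_n\to0$.
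\end{lemma}

\subsection{Useful lemmas on distribution functions}

From here until the end of Section~\ref{sec-main}, $(\Omega,\mu)$ is a $\sigma$-finite measure space and $X$ is the real space $L^1(\mu)$, with norm $\|\cdot\|$. Let $\nu$ be the product of $\mu$ and Lebesgue measure on $\Omega\times\R$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(\nu)$ and $L^2(\nu)$, and identify functions that agree almost everywhere. For $x\in X$ put
\[
\chi_x(\omega,r)=1\ \text{ if }x(\omega)\le r,\qquad \chi_x(\omega,r)=0\ \text{ otherwise}.
\]
Then
\begin{equation}\label{embedding}
\|x-y\|=\nu(\chi_x\ne\chi_y)=\|\chi_x-\chi_y\|_1=\|\chi_x-\chi_y\|_2^2.
\end{equation}

Let $\cP$ be the set of measurable $F:\Omega\times\R\to[0,1]$ that are nondecreasing in $r$ and satisfy $\|F-\chi_0\|_2<\infty$. We call its elements \emph{distribution functions}. The set $\cP$ is a convex subset of the affine Hilbert space $\chi_0+L^2(\nu)$. It is closed, since a norm limit is represented by the pointwise upper limit of a subsequence.

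For $F\in\cP$ and $s\in(0,1)$, the \emph{quantile} of $F$ at level $s$ is
\[
(q_sF)(\omega)=\inf\{r\in\Q\mid F(\omega,r)\ge s\}.
\]
By monotonicity,
\begin{equation}\label{quantile}
\chi_{q_sF}=\one_{\{F\ge s\}}.
\end{equation}
Where this function differs from $\chi_0$ we have $|F-\chi_0|\ge\min\{s,1-s\}$. Thus $q_sF\in X$, by Chebyshev's inequality. For the same reason, $\nu(s\le F\le t)<\infty$ for $0<s\le t<1$. We say that $s$ is a \emph{regular level} of $F$ if $\nu(F=s)=0$. All but countably many levels are regular.

\begin{lemma}\label{lem-quantile}
Let $F,G,F_n\in\cP$.
\begin{enumerate}
\item\label{q-identities} We have
\[
\|F-G\|_1=\int_0^1\|q_sF-q_sG\|\,ds,\qquad
\|(G-F)^+\|_2^2=2\iint_{0<s<t<1}\|(q_sF-q_tG)^+\|\,ds\,dt.
\]
\item\label{q-conv} If $\|F_n-F\|_2\to0$ and $s$ is a regular level of $F$, then $\|q_sF_n-q_sF\|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
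\item For $a,b\in[0,1]$,
\[
|a-b|=\int_0^1|\one_{a\ge s}-\one_{b\ge s}|\,ds,\qquad ((b-a)^+)^2=2\iint_{0<s<t<1}\one_{a<s}\one_{b\ge t}\,ds\,dt.
\]
Integrate with respect to $\nu$ and use \eqref{embedding} and \eqref{quantile}, noting that $\nu(F<s,\,G\ge t)=\|(q_sF-q_tG)^+\|$.
\item For every $\eta>0$ we have $\|q_sF_n-q_sF\|\le\nu(|F-s|<\eta)+\eta^{-2}\|F_n-F\|_2^2$. Let $n\to\infty$ and then $\eta\to0$.\qedhere
\end{enumerate}
\end{proof}

For $a\le b$ write $\med(a,x,b)=a\vee(x\wedge b)$. Given $F\in\cP$ and $s\in(0,\frac12)$, define the \emph{truncation}
\[
R_{F,s}:X\to X,\qquad R_{F,s}x=\med(q_sF,\,x,\,q_{1-s}F).
\]
By \eqref{quantile},
\begin{equation}\label{trunc}
\chi_{R_{F,s}x}=\begin{cases}0&\text{on }\{F<s\},\\ \chi_x&\text{on }\{s\le F<1-s\},\\ 1&\text{on }\{F\ge1-s\}.\end{cases}
\end{equation}
In particular, for all $x,y\in X$,
\begin{equation}\label{trunc-ne}
\|R_{F,s}x-R_{F,s}y\|\le\min\big\{\|x-y\|,\ \nu(s\le F<1-s)\big\}.
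\end{equation}

\section{A truncation iteration for $m$-accretive operators in $L^1$}

Let $A$ be an $m$-accretive operator on $X=L^1(\mu)$ with $\zer A\neq\emptyset$, and put $T=J_1^A$. Since $\chi_x+\chi_y=1$ wherever $\chi_x\ne\chi_y$, we have, for $F\in\cP$ and $x,y\in X$,
\begin{equation}\label{difference}
\|F-\chi_x\|_2^2-\|F-\chi_y\|_2^2=\int(2F-1)(\chi_y-\chi_x)\,d\nu.
\end{equation}
Therefore
\[
\ell_x(F)=\|F-\chi_{Tx}\|_2^2-\|F-\chi_x\|_2^2
\]
is a continuous affine function of $F$. By \eqref{embedding}, it is also continuous in $x$. Define
\[
\cZ=\{F\in\cP\mid \ell_x(F)\le0\text{ for all }x\in X\}.
\]
This set is closed and convex. It contains $\chi_z$ for every zero $z$, because $\ell_x(\chi_z)=\|z-Tx\|-\|z-x\|\le0$.

The next proposition is the basis of our main result.

\begin{proposition}\label{prop-key}
Let $F\in\cZ$ and $s\in(0,\frac12)$, and suppose that $s$ and $1-s$ are regular levels of $F$. Then $R_{F,s}$ maps $\zer A$ into $\zer A$.
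\end{proposition}
\begin{proof}
Let $z\in\zer A$ and $y=R_{F,s}z$. Consider
\[
V(x)=\|F-\chi_x\|_2^2+(1-2s)\|\chi_z-\chi_x\|_2^2.
\]
As $F,\chi_z\in\cZ$, we have $V(Tx)\le V(x)$ for all $x\in X$. By \eqref{difference},
\[
V(x)-V(y)=\int h\,(\chi_y-\chi_x)\,d\nu,\qquad\text{where } h=2F-1+(1-2s)(2\chi_z-1).
\]
On $\{\chi_z=1\}$ we have $h=2(F-s)$ and, by \eqref{trunc}, $\chi_y=\one_{\{F\ge s\}}$. On $\{\chi_z=0\}$ we have $h=2(F-(1-s))$ and $\chi_y=\one_{\{F\ge1-s\}}$. Thus $\chi_y=\one_{\{h\ge0\}}$, and $h\neq0$ almost everywhere. It follows that
\[
V(x)-V(y)=\int|h|\,|\chi_y-\chi_x|\,d\nu>0\qquad\text{for all }x\ne y.
\]
Since $V(Ty)\le V(y)$, we conclude that $Ty=y$.
\end{proof}

As a first consequence, asymptotically regular sequences, such as those obtained in \cite{FirLeu24}, carry information on the location of the zeros even when they do not converge.

\begin{corollary}
If $(y_n)$ is bounded and $\|y_n-Ty_n\|\to0$, then for every $u\in X$,
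\[
\dist(u,\zer A)\le2\liminf_{n\to\infty}\|u-y_n\|.
\]
\end{corollary}
\begin{proof}
Pass to a subsequence along which $\|u-y_n\|$ tends to its lower limit $L$ and $\chi_{y_n}$ converges weakly to some $F\in\cP$. For all $x$ we have $\ell_x(\chi_{y_n})=\|y_n-Tx\|-\|y_n-x\|\le\|y_n-Ty_n\|$, so $F\in\cZ$. The function $\|\cdot\|_1$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2(\nu)$. Hence $\|F-\chi_u\|_1\le L$.

Let $z$ be a zero and $s$ be as in Proposition~\ref{prop-key}. Then $y=R_{F,s}z$ is a zero. By \eqref{trunc}, $|F-\chi_u|\ge s$ wherever $\chi_y\ne\chi_u$, so $\|y-u\|\le L/s$. Let $s\to\frac12$.
\end{proof}

\subsection{Definition of the iteration}\label{sec-def}

Assume now that $X$ is separable, and fix a dense sequence $(u_i)_{i\in\N}$ in $X$. To every anchor $u\in X$ and every $n\in\N$ we associate a truncation $R_n^u$, which depends on $A$ only through $Tu_0,\dots,Tu_{n-1}$.

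We first choose a distribution function. The closed convex sets
\[
\cZ_n=\{F\in\cP\mid\ell_{u_i}(F)\le0\text{ for all }i<n\}
\]
decrease, and their intersection is $\cZ$. Let $G_n$ be the metric projection of $\chi_u$ onto $\cZ_n$, and let $d_n=\|G_n-\chi_u\|_2^2$. Every $F\in\cZ_n$ satisfies $d_n+\|F-G_n\|_2^2\le\|F-\chi_u\|_2^2$. Hence, for $n\le l$ and $z\in\zer A$,
\begin{equation}\label{proj}
\|G_l-G_n\|_2^2\le d_l-d_n,\qquad d_n\le\|u-z\|.
\end{equation}

We next choose a level. The purpose of the following rule is to make the levels converge to a regular level of the unknown limit of $(G_n)$. For $p\in\N$ let
\[
c_p(n)=\lfloor2^{7p+8}d_n\rfloor,\qquad H_p=G_l,\ \text{ where $l\le n$ is least such that }c_p(l)=c_p(n).
\]
For an interval $I=[a,b)$, let $I'$ be the concentric interval of the same form and half the length. Put
\[
E(F,I)=\{F\in I\}\cup\{1-F\in I\}\subseteq\Omega\times\R.
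\]
Let $I_0=[\frac14,\frac12)$. Given $I_p$, divide $I_p'$ into four half-open intervals $I$ of equal length, and let $I_{p+1}$ be the leftmost one for which $\nu(E(H_{p+1},I))$ is minimal. Both $H_p$ and $I_p$ depend on $n$. Finally, let
\[
s_n=\text{the midpoint of }I_n,\qquad R^u_n=R_{G_n,s_n}.
\]

The \emph{truncation iteration} is defined by
\begin{equation}\label{def-TI}
\mathrm{TI}\qquad x_n=R_n^{u_0}R_n^{u_1}\cdots R_n^{u_n}0.
\end{equation}

For mappings $R,R':X\to X$ we write $\rho(R,R')=\sup_{x\in X}\|Rx-R'x\|$.

\begin{proposition}\label{prop-R}
Let $u\in X$ and $z\in\zer A$, and let $K\in\N^*$ satisfy $K\ge\|u-z\|$.
\begin{enumerate}
\item\label{R-small} Each $R_n^u$ is nonexpansive, and its range has diameter at most $16\|u-z\|$.
\item\label{R-cells} For each $p$, the sequence $(c_p(n))_{n}$ is nondecreasing and bounded by $2^{7p+8}K$. If $n,l\ge p$ and $c_p(n)=c_p(l)$, then $\rho(R^u_n,R^u_l)\le18K2^{-p}$.
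\item\label{R-limit} There is a mapping $R^u:X\to X$ such that $\rho(R_n^u,R^u)\to0$ and $R^u(\zer A)\subseteq\zer A$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Chebyshev's inequality and \eqref{proj}, for all $n$,
\begin{equation}\label{middle}
\nu\big(\tfrac14\le G_n\le\tfrac34\big)\le16d_n\le16\|u-z\|.
\end{equation}
Together with \eqref{trunc-ne}, this proves \eqref{R-small}. The first statement of \eqref{R-cells} follows from \eqref{proj}. By \eqref{proj} and the definition of $c_p$, we also have
\begin{equation}\label{same-cell}
c_p(n)=c_p(l)\quad\Longrightarrow\quad\|G_n-G_l\|_2^2\le2^{-7p-8}\ \text{ and }\ c_i(n)=c_i(l)\text{ for all }i\le p.
\end{equation}

Fix $n$, and put $E_p=E(H_p,I_p)$ and $\eta_p=2^{-3p-4}$. The interval $I_p$ has length $4\eta_p$, and $I_p'$ is obtained by removing a piece of length $\eta_p$ at each end. Call $F\in\cP$ \emph{$p$-close} if $\|F-H_p\|_2^2\le2^{-7p-8}$. For such $F$, the set $B_F=\{|F-H_p|\ge\eta_p\}$ has measure at most $2^{-p}$.

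Let $s\in\overline{I_p'}$. At a point outside $E_p$, the numbers $H_p-s$ and $H_p-(1-s)$ have absolute value at least $\eta_p$, and their signs do not depend on $s$. At a point outside $E_p\cup B_F$, the numbers $F-s$ and $F-(1-s)$ are therefore nonzero and have these same signs. Using \eqref{trunc}, we obtain, for all $p$-close $F,\tilde F$ and all $s,\tilde s\in\overline{I_p'}$,
\begin{align}
\nu\big(E(F,\overline{I_p'})\big)&\le\nu(E_p)+2^{-p},\label{est-a}\\
\rho\big(R_{F,s},R_{\tilde F,\tilde s}\big)&\le\nu(E_p)+2\cdot2^{-p}.\label{est-b}
\end{align}

By \eqref{same-cell}, $H_{p+1}$ is $p$-close. The four sets compared in the definition of $I_{p+1}$ are disjoint subsets of $E(H_{p+1},I_p')$. So \eqref{est-a} gives $\nu(E_{p+1})\le\frac14(\nu(E_p)+2^{-p})$. Since $\nu(E_0)\le16K$ by \eqref{middle}, induction yields
\begin{equation}\label{est-c}
\nu(E_p)\le16K2^{-p}.
\end{equation}

Suppose that $n,l\ge p$ and $c_p(n)=c_p(l)$. By \eqref{same-cell}, the stages $n$ and $l$ produce the same $H_0,\dots,H_p$, hence the same $I_p$, and both $G_n$ and $G_l$ are $p$-close. Furthermore, $s_n,s_l\in I_p'$. Now \eqref{est-b} and \eqref{est-c} complete the proof of \eqref{R-cells}.

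It remains to prove \eqref{R-limit}. By \eqref{proj}, $(G_n)$ converges in norm to some $G\in\bigcap_n\cZ_n=\cZ$. For each $p$, the integer $c_p(n)$ is eventually constant in $n$, and hence so are $H_p$ and $I_p$. From now on we use their final values. Then $G$ is $p$-close for every $p$, and the nested intervals $\overline{I_p'}$ have a common point $s<\frac12$. Letting $p\to\infty$ in \eqref{est-a} and using \eqref{est-c}, we see that $s$ and $1-s$ are regular levels of $G$. By Proposition~\ref{prop-key}, $R^u=R_{G,s}$ preserves $\zer A$. Finally, \eqref{est-b} and \eqref{est-c} give, for each $p$, that $\rho(R_n^u,R^u)\le18K2^{-p}$ for all large $n$.
\end{proof}

\section{Strong convergence and rates of metastability}\label{sec-main}

Our first main result holds for arbitrary $m$-accretive operators.

\begin{theorem}\label{thm-main}
Let $X=L^1(\mu)$ be separable and $A$ be an $m$-accretive operator on $X$ with $\zer A\ne\emptyset$. Then the iteration $(x_n)$ defined by \eqref{def-TI} converges strongly to a zero of $A$.

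Moreover, let $z\in\zer A$. For $k\in\N$ choose $j\in\N$ and $K\in\N^*$ such that
\[
\|u_j-z\|\le\frac1{32(k+1)},\qquad K\ge\max_{i\le j}\|u_i-z\|,
\]
and put
\[
p=\big\lceil\log_2\big(36K(j+1)(k+1)\big)\big\rceil,\qquad N(k)=2^{7p+9}K(j+1).
\]
Then $N$ is a fluctuation bound for $(x_n)$, and $\Phi(k,g)=\tilde g^{(N(k))}(0)$ is a rate of metastability of $(x_n)$.
\end{theorem}
\begin{proof}
Fix $k$. For $n\ge j$ let $Q_n=R_n^{u_0}\cdots R_n^{u_j}$. The point $x_n$ lies in the range of $Q_n$. By Proposition~\ref{prop-R}.\eqref{R-small}, this range has diameter at most $16\|u_j-z\|$. Hence
\begin{equation}\label{forget}
\|x_n-Q_ny\|\le\frac1{2(k+1)}\qquad\text{for all }y\in X.
\end{equation}
As the factors are nonexpansive, replacing them one at a time gives $\rho(Q_n,Q_l)\le\sum_{i\le j}\rho(R_n^{u_i},R_l^{u_i})$. For $n,l\ge j$, apply \eqref{forget} to a point $y$ with $x_l=Q_ly$ to get
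\begin{equation}\label{main-ineq}
\|x_n-x_l\|\le\frac1{2(k+1)}+\sum_{i=0}^j\rho(R_n^{u_i},R_l^{u_i}).
\end{equation}

Consider the $j+1$ sequences $(c_p(n))_n$ that belong to the anchors $u_0,\dots,u_j$. By Proposition~\ref{prop-R}.\eqref{R-cells}, they change their values at most $2^{7p+8}K(j+1)$ times in total. So the integers $n\ge\max\{j,p\}$ split into at most $1+2^{7p+8}K(j+1)$ intervals on which all these sequences are constant. For $n,l$ in one such interval, \eqref{main-ineq} and Proposition~\ref{prop-R}.\eqref{R-cells} give
\[
\|x_n-x_l\|\le\frac1{2(k+1)}+18K(j+1)2^{-p}\le\frac1{k+1}.
\]
Add the integers below $\max\{j,p\}$ as singletons. Since $\max\{j,p\}+1\le2^p$, we obtain at most $N(k)$ intervals. Thus $N$ is a fluctuation bound. By Lemma~\ref{lem-fluct}, $\Phi$ is a rate of metastability and $(x_n)$ converges to some $x^*\in X$.

By Proposition~\ref{prop-R}.\eqref{R-limit}, $Q_nz$ converges to $R^{u_0}\cdots R^{u_j}z$, which is a zero of $A$. Taking $y=z$ in \eqref{forget}, we get $\dist(x^*,\zer A)\le\frac1{2(k+1)}$. As $k$ is arbitrary and $\zer A$ is closed, $x^*\in\zer A$.
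\end{proof}

\begin{remark}
The bound $N(k)$ is of order $K^8(j+1)^8(k+1)^7$. It involves the operator and the measure space only through $j$ and $K$. The proof uses no property of $T=J_1^A$ other than nonexpansivity. So \eqref{def-TI} converges strongly to a fixed point of every nonexpansive $T:X\to X$ that has one.
\end{remark}

\subsection{The sorted VAMe iteration}

In this subsection and the next, $X=L^1(\mu)$ need not be separable, and we assume that the resolvents of $A$ preserve order. This holds for the operators associated with scalar conservation laws and the porous medium equation. By the Crandall--Tartar lemma \cite{CraTar80}, it is automatic when the resolvents preserve the integral.

\begin{lemma}\label{lem-lift}
Let $S:X\to X$ be order-preserving and $L$-Lipschitz. There is a unique mapping $\widehat S:\cP\to\cP$ such that $q_s\widehat SF=S(q_sF)$ for all $F\in\cP$ and $s\in(0,1)$. It satisfies $\widehat S\chi_x=\chi_{Sx}$ and
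\[
\|\widehat SF-\widehat SG\|_1\le L\|F-G\|_1,\qquad\|\widehat SF-\widehat SG\|_2\le\sqrt L\,\|F-G\|_2.
\]
\end{lemma}
\begin{proof}
Uniqueness follows from Lemma~\ref{lem-quantile}.\eqref{q-identities}. The family $y_s=S(q_sF)$ is nondecreasing in $s$. It is left continuous in $X$, as $\|q_sF-q_tF\|=\nu(t\le F<s)$ for $t<s$. Choose representatives of the $y_t$ with $t$ rational that are nondecreasing in $t$ at every point, and put
\[
(\widehat SF)(\omega,r)=\sup\{t\in\Q\cap(0,1)\mid y_t(\omega)\le r\},\qquad\text{with }\sup\emptyset=0.
\]
This function is measurable and nondecreasing in $r$. By left continuity, $\one_{\{\widehat SF\ge s\}}=\chi_{y_s}$ for every $s$. In particular, $\widehat S\chi_x=\chi_{Sx}$.

The proof of Lemma~\ref{lem-quantile}.\eqref{q-identities} uses only this description of the level sets, so its identities apply to $\widehat SF$ and $\widehat SG$. The first one gives the estimate for $\|\cdot\|_1$. Since $S$ preserves order,
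\[
\|(Sx-Sy)^+\|\le\|S(x\vee y)-Sy\|\le L\|(x-y)^+\|.
\]
So the second identity gives $\|(\widehat SG-\widehat SF)^+\|_2^2\le L\|(G-F)^+\|_2^2$. Interchange $F$ and $G$ and add to get the estimate for $\|\cdot\|_2$. The choice $G=\chi_0$ shows that $\widehat SF\in\cP$.
\end{proof}

Let $f:X\to X$ be order-preserving and $\alpha$-Lipschitz, with $\alpha\in[0,1)$. Write $\widehat J_\lambda$ for the mapping that Lemma~\ref{lem-lift} associates with $J^A_\lambda$. The \emph{sorted VAMe iteration} starting at $x\in X$ is any sequence $(F_n)$ in $\cP$ such that
\begin{equation}\label{def-sVAMe}
\mathrm{sVAMe}\qquad F_0=\chi_x,\quad W_n=\alpha_n\widehat fF_n+(1-\alpha_n)\widehat J_{\lambda_n}F_n,\quad\|F_{n+1}-W_n\|_1\le\varepsilon_n.
\end{equation}
Adding an error $e_n\in X$ to all quantiles of $W_n$ corresponds to $\varepsilon_n=\|e_n\|$.

\begin{theorem}\label{thm-sorted}
Let $A$ be an $m$-accretive operator on $L^1(\mu)$ with order-preserving resolvents and $\zer A\neq\emptyset$. Assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and
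\[
\sum_{n=0}^\infty|\alpha_{n+1}-\alpha_n|<\infty,\qquad\sum_{n=0}^\infty\Big|1-\frac{\lambda_{n+1}}{\lambda_n}\Big|<\infty,\qquad\sum_{n=0}^\infty\varepsilon_n<\infty.
\]
Then $\|F_n-F^*\|_2\to0$ for some $F^*\in\cP$ all of whose quantiles are zeros of $A$. Consequently, for every $s\in(0,1)$ outside a countable set, $(q_sF_n)$ converges strongly in $L^1(\mu)$ to a zero of $A$.
\end{theorem}
\begin{proof}
We first prove asymptotic regularity in $\|\cdot\|_1$, following \cite{FirLeu24}. Let $z\in\zer A$ and
\[
K_n=\max\Big\{\|x-z\|,\frac{\|f(z)-z\|}{1-\alpha}\Big\}+\sum_{i<n}\varepsilon_i,\qquad K=\sup_nK_n.
\]
For $F\in\cP$ we have $\|\widehat fF-\chi_z\|_1\le\alpha\|F-\chi_z\|_1+\|f(z)-z\|$ and $\|\widehat J_\lambda F-\chi_z\|_1\le\|F-\chi_z\|_1$. By induction, $F_n$, $\widehat fF_n$, and all $\widehat J_\lambda F_n$ are within $\|\cdot\|_1$-distance $K_n$ of $\chi_z$.

Applying \eqref{J-ineq} to the quantiles of $F_n$ and integrating over the levels, we get
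\begin{equation}\label{J-lift}
\|\widehat J_\gamma F_n-\widehat J_\lambda F_n\|_1\le\Big|1-\frac\gamma\lambda\Big|\,\|F_n-\widehat J_\lambda F_n\|_1.
\end{equation}
Furthermore,
\begin{align*}
W_{n+1}-W_n={}&\alpha_{n+1}(\widehat fF_{n+1}-\widehat fF_n)+(1-\alpha_{n+1})(\widehat J_{\lambda_{n+1}}F_{n+1}-\widehat J_{\lambda_{n+1}}F_n)\\
&+(1-\alpha_{n+1})(\widehat J_{\lambda_{n+1}}F_n-\widehat J_{\lambda_n}F_n)+(\alpha_{n+1}-\alpha_n)(\widehat fF_n-\widehat J_{\lambda_n}F_n).
\end{align*}
So $t_n=\|F_{n+1}-F_n\|_1$ satisfies
\begin{equation}\label{as-reg}
t_{n+1}\le(1-(1-\alpha)\alpha_{n+1})t_n+2K\Big(|\alpha_{n+1}-\alpha_n|+\Big|1-\frac{\lambda_{n+1}}{\lambda_n}\Big|\Big)+\varepsilon_n+\varepsilon_{n+1}.
\end{equation}
By Lemma~\ref{lem-Xu}, $t_n\to0$. Hence $\|F_n-\widehat J_{\lambda_n}F_n\|_1\le t_n+\varepsilon_n+2K\alpha_n\to0$. The hypothesis on $(\lambda_n)$ implies that it has a positive limit, so \eqref{J-lift} gives $\|F_n-\widehat J_1F_n\|_1\to0$. Since $\|F-G\|_2^2\le\|F-G\|_1$ on $\cP$, the sequence $(F_n)$ is bounded in the Hilbert space, and
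\begin{equation}\label{as-reg-2}
\|F_n-\widehat J_1F_n\|_2\to0,\qquad\|F_{n+1}-W_n\|_2\to0.
\end{equation}

We now use the Hilbert space argument of \cite{Xu04}. All the mappings $\widehat J_\lambda$ are nonexpansive for $\|\cdot\|_2$ and have the same fixed point set
\[
\cF=\{F\in\cP\mid q_sF\in\zer A\text{ for all }s\in(0,1)\}.
\]
Thus $\cF$ is closed and convex, and it contains $\chi_z$. Let $P_\cF$ be the metric projection onto $\cF$, and let $F^*$ be the fixed point of the $\sqrt\alpha$-contraction $P_\cF\widehat f$. By \eqref{as-reg-2} and the demiclosedness principle (see \cite{BauCom17}), all weak cluster points of $(W_n)$ lie in $\cF$. As $F^*=P_\cF\widehat fF^*$, the numbers $b_n=\langle\widehat fF^*-F^*,W_n-F^*\rangle$ satisfy $\limsup b_n\le0$.

Write $W_n-F^*=U_n+\alpha_n(\widehat fF^*-F^*)$, where
\[
U_n=\alpha_n(\widehat fF_n-\widehat fF^*)+(1-\alpha_n)(\widehat J_{\lambda_n}F_n-F^*).
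\]
Then $\|U_n\|_2\le(1-(1-\sqrt\alpha)\alpha_n)\|F_n-F^*\|_2$ and $\|W_n-F^*\|_2^2\le\|U_n\|_2^2+2\alpha_nb_n$. Pointwise, $(F_{n+1}-F^*)^2\le(W_n-F^*)^2+2|F_{n+1}-W_n|$. Therefore
\[
\|F_{n+1}-F^*\|_2^2\le\big(1-(1-\sqrt\alpha)\alpha_n\big)\|F_n-F^*\|_2^2+2\alpha_nb_n+2\varepsilon_n.
\]
Lemma~\ref{lem-Xu} gives $\|F_n-F^*\|_2\to0$. The last assertion follows from Lemma~\ref{lem-quantile}.\eqref{q-conv}.
\end{proof}

\begin{remark}
For $\varepsilon_n=0$, \eqref{as-reg} is the recursion analysed in \cite{FirLeu24}. In particular, let $\lambda_n=\lambda$ and $\alpha_n=\frac2{(1-\alpha)(n+J)}$ with $J=2\lceil\frac1{1-\alpha}\rceil$. The lemma of Sabach and Shtern \cite{SabSht17}, applied as in \cite[Section 5.3]{FirLeu24}, gives the linear rate
\[
\int_0^1\|q_sF_n-J^A_\lambda q_sF_n\|\,ds=O(1/n).
\]
\end{remark}

\subsection{The sorted HPPA iteration}

Let $u\in X$, and take $f\equiv u$, $x=u$, $\alpha_n=\frac1{n+2}$, $\lambda_n=\lambda$, and $\varepsilon_n=0$. By induction,
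\[
F_n=\frac1{n+1}\sum_{i=0}^n\chi_{x_n^i}\qquad\text{for some }x_n^0\le\dots\le x_n^n\text{ in }X.
\]
Indeed, $F_{n+1}$ is then the average of $\chi_u$ and the $n+1$ functions $\chi_{J^A_\lambda x_n^i}$, and such an average does not change when the underlying functions are sorted pointwise. So one step consists in applying the resolvent to each member of a sorted list and inserting $u$:
\begin{equation}\label{def-sHPPA}
\mathrm{sHPPA}\qquad x_0^0=u,\quad x_{n+1}^i=\med\big(J^A_\lambda x_n^{i-1},\,u,\,J^A_\lambda x_n^i\big)\quad(0\le i\le n+1).
\end{equation}
Here $J^A_\lambda x_n^{-1}$ stands for $-\infty$ and $J^A_\lambda x_n^{n+1}$ for $+\infty$. As $q_sF_n=x_n^{\lceil s(n+1)\rceil-1}$, Theorem~\ref{thm-sorted} gives the following.

\begin{corollary}
Let $A$ be as in Theorem~\ref{thm-sorted}. For every $s\in(0,1)$ outside a countable set, the sequence $\big(x_n^{\lceil s(n+1)\rceil-1}\big)$ defined by \eqref{def-sHPPA} converges strongly to a zero of $A$.
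\end{corollary}

In Example~\ref{ex-Alspach} with $u=0$, the set $\cF$ is the segment joining $\chi_{-1}$ and $\chi_1$, and $F^*$ is its midpoint. So the sequence converges to $-1$ for $s<\frac12$ and to $1$ for $s>\frac12$.

\begin{remark}
Here $(F_n)$ is a Halpern iteration in a Hilbert space. So Kohlenbach's rate of metastability \cite{Koh11} applies to it, and depends on $A$ only through a bound $K\ge\|u-z\|$. The rate passes to the quantiles in the mean. Indeed, the set where $|F_n-\chi_z|\ge\frac14$ or $|F_l-\chi_z|\ge\frac14$ has measure at most $8K$, and outside it no level in $[\frac14,\frac34]$ separates $F_n$ from $F_l$. Hence
\[
\int_{1/4}^{3/4}\|q_sF_n-q_sF_l\|\,ds\le\sqrt{8K}\,\|F_n-F_l\|_2.
\]
\end{remark}

\section{Spaces in which no method converges}

Let $X$ be a separable Banach space with a dense sequence $(u_i)$. An $m$-accretive operator $A$ is determined by the sequence $D(A)=(J_1^Au_i)_{i\in\N}$. We call a Borel mapping $\Gamma:X^\N\to X$ a \emph{zero finder} if $\Gamma(D(A))\in\zer A$ for every $m$-accretive $A$ that has a zero.

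This notion covers all the usual iterations. By density, \eqref{J-ineq}, and the contraction principle, $J_\lambda^Ax$ is a Borel function of $(D(A),\lambda,x)$. So the terms of an iteration built from resolvent values by Borel rules, adaptive or not, are Borel functions of $D(A)$. A separating sequence of functionals embeds $X$ into $\R^\N$ with Borel range and Borel inverse \cite[Section 15.A]{Kec95}. It follows that taking the weak limit of a sequence extends to a Borel mapping $X^\N\to X$. Hence any such iteration that always converges strongly or weakly to a zero gives a zero finder, and so does any scheme with several nested limits.

The iteration \eqref{def-TI} is of this kind. To see that the projection $G_n$ is Borel, write it as the limit, for $t\to\infty$, of the minimizer over $\cP$ of $\|F-\chi_u\|_2^2+t\sum_{i<n}\ell_{u_i}(F)^+$, which depends continuously on the data. By Theorem~\ref{thm-main} and \cite{Rei80}, every separable $L^p(\mu)$ with $1\le p<\infty$ has a zero finder.

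\begin{theorem}\label{thm-negative}
There is no zero finder in any of the following spaces:
\begin{enumerate}
\item $c_0$;
\item $C(M)$, where $M$ is an infinite compact metric space;
\item\label{neg-l1} a suitable closed subspace of $\ell^1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of finite sequences of natural numbers. We write $vn$ for the extension of $v\in\Sigma$ by $n\in\N$, and call it a child of $v$. A \emph{tree} is a nonempty set $\tau\subseteq\Sigma$ closed under initial segments. The trees form a closed subset of $2^\Sigma$, and the set of trees with an infinite branch is not Borel \cite[Theorem 27.1]{Kec95}.

In each case we construct nonexpansive mappings $S_\tau:X\to X$ such that $\tau\mapsto S_\tau x$ is continuous for each $x$, and $S_\tau$ has a fixed point if and only if $\tau$ has an infinite branch. This suffices. Indeed, $(\tau,x)\mapsto S_\tau x$ and $\tau\mapsto D(\Id-S_\tau)$ are then continuous. If $\Gamma$ were a zero finder and $y_\tau=\Gamma(D(\Id-S_\tau))$, the trees with an infinite branch would form the Borel set $\{\tau\mid S_\tau y_\tau=y_\tau\}$.

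For an infinite branch $\beta$, let $x^\beta:\Sigma\to\R$ equal $2^{-k}$ at the initial segment of $\beta$ of length $k$, and $0$ elsewhere.
\begin{enumerate}
\item We use the classical shift construction (compare \cite{GoeKir90}) on $c_0(\Sigma)\oplus_\infty c_0$, which is isometric to $c_0$. For $x\in c_0(\Sigma)$ put
\[
\varphi_\tau(x)=\max\Big\{|x_\emptyset-1|,\ \sup_{v\notin\tau}|x_v|,\ \tfrac12\sup_{v\in\Sigma}\big(\tfrac12|x_v|-\max_n|x_{vn}|\big)^+\Big\},
\]
with $\sup\emptyset=0$. This function is $1$-Lipschitz in $x$ and continuous in $\tau$. If $\beta$ is a branch of $\tau$, then $\varphi_\tau(x^\beta)=0$. Conversely, suppose that $\varphi_\tau(x)=0$. Then the support of $x$ lies in $\tau$, contains $\emptyset$, and contains a child of each of its elements. So $\tau$ has an infinite branch. Define
\[
S_\tau(x,y)=\big(x,(\varphi_\tau(x),y_0,y_1,\dots)\big).
\]
This mapping is nonexpansive, and $(x,y)$ is fixed exactly when $y=0$ and $\varphi_\tau(x)=0$.

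\item Choose a convergent sequence of distinct points $t_n\in M$, all different from the limit. Choose continuous functions $h_n:M\to[0,1]$ with disjoint supports and $h_n(t_n)=1$. The formulas
\[
Uy=\sum_ny_n(h_{2n}-h_{2n+1}),\qquad(Pg)_n=\tfrac12\big(g(t_{2n})-g(t_{2n+1})\big)
\]
define linear operators $U:c_0\to C(M)$ and $P:C(M)\to c_0$ of norm one, with $PU=\Id$. With $S_\tau$ as in the first case, the mappings $US_\tau P$ have the required properties.

\item Consider the nonempty closed affine subspace
\[
C=\Big\{x\in\ell^1(\Sigma)\ \Big|\ x_\emptyset=1,\ \sum_nx_{vn}=\tfrac12x_v\text{ for all }v\in\Sigma\Big\}.
\]
It is a translate of a closed linear subspace, so it is enough to define $S_\tau$ on $C$. For $v=(v_0,\dots,v_{k-1})$, let $\theta(v)$ be obtained by adding $1$ to each entry $v_i$ such that $(v_0,\dots,v_i)\notin\tau$. Put
\[
(S_\tau x)_w=\sum_{\theta(v)=w}x_v.
\]
This is a linear operator of norm one on $\ell^1(\Sigma)$. The mapping $\tau\mapsto S_\tau x$ is locally constant for finitely supported $x$, hence continuous for all $x$. Since $\theta$ preserves lengths and $\theta(vn)$ is a child of $\theta(v)$, we have $S_\tau C\subseteq C$.

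If $v\in\tau$, then $\theta(v)=v$. Otherwise $\theta(v)$ has a strictly larger sum of entries than $v$. So $x^\beta\in C$ is fixed when $\beta$ is a branch of $\tau$. Conversely, let $x\in C$ be fixed. Suppose that $x_w\ne0$ for some $w\notin\tau$, and choose such a $w$ with the least sum of entries. Every $v$ with $\theta(v)=w$ lies outside $\tau$ and has a smaller sum, so $x_w=(S_\tau x)_w=0$, a contradiction. Thus the support of $x$ lies in $\tau$. By the definition of $C$, it contains $\emptyset$ and a child of each of its elements. Hence $\tau$ has an infinite branch.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Every infinite-dimensional $L^1(\mu)$ contains $\ell^1$ isometrically. The restrictions $A$ of $\Id-S_\tau$ to the set $C$ in case~\eqref{neg-l1} are therefore accretive operators in $L^1(\mu)$. They satisfy the range condition $\overline{\mathrm{dom}A}\subseteq C\subseteq\mathrm{ran}(\Id+\gamma A)$, $\gamma>0$, of \cite{XuAltAlzChe22}. For $e_n=0$, the rates of asymptotic regularity of \cite{FirLeu24} remain valid under this condition. Theorem~\ref{thm-negative} shows that Theorem~\ref{thm-main} has no such extension, even for affine operators.
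\end{remark}

\begin{thebibliography}{99}

\bibitem{Als81} D.E. Alspach, A fixed point free nonexpansive map, Proc. Amer. Math. Soc. 82 (1981), 423--424.

\bibitem{AoyToy17} K. Aoyama, M. Toyoda, Approximation of zeros of accretive operators in a Banach space, Israel J. Math. 220 (2017), 803--816.

\bibitem{BadGelMon12} U. Bader, T. Gelander, N. Monod, A fixed point theorem for $L^1$ spaces, Invent. Math. 189 (2012), 143--148.

\bibitem{Bar10} V. Barbu, Nonlinear Differential Equations of Monotone Types in Banach Spaces, Springer, 2010.

\bibitem{BauCom17} H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edition, Springer, 2017.

\bibitem{Bre09} Y. Brenier, $L^2$ formulation of multidimensional scalar conservation laws, Arch. Ration. Mech. Anal. 193 (2009), 1--19.

\bibitem{CraTar80} M.G. Crandall, L. Tartar, Some relations between nonexpansive and order preserving mappings, Proc. Amer. Math. Soc. 78 (1980), 385--390.

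\bibitem{DumLeu26a} N. Dumitru, L. Leu\c{s}tean, Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration, arXiv:2603.17105, 2026.

\bibitem{DumLeu26b} N. Dumitru, L. Leu\c{s}tean, Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798, 2026.

\bibitem{FirLeu24} P. Firmino, L. Leu\c{s}tean, Quantitative asymptotic regularity of the VAM iteration with error terms for $m$-accretive operators in Banach spaces, arXiv:2402.17947, 2024.

\bibitem{GoeKir90} K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, 1990.

\bibitem{Ish76} S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc. 59 (1976), 65--71.

\bibitem{Kec95} A.S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

\bibitem{Koh11} U. Kohlenbach, On quantitative versions of theorems due to F.E. Browder and R. Wittmann, Adv. Math. 226 (2011), 2764--2795.

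\bibitem{Koh20} U. Kohlenbach, Quantitative analysis of a Halpern-type Proximal Point Algorithm for accretive operators in Banach spaces, J. Nonlinear Convex Anal. 21 (2020), 2125--2138.

\bibitem{KohSip21} U. Kohlenbach, A. Sipo\c{s}, The finitary content of sunny nonexpansive retractions, Commun. Contemp. Math. 23 (2021), 1950093.

\bibitem{KreLin87} U. Krengel, M. Lin, Order preserving nonexpansive operators in $L_1$, Israel J. Math. 58 (1987), 170--192.

\bibitem{Len91} C. Lennard, A new convexity property that implies a fixed point property for $L_1$, Studia Math. 100 (1991), 95--108.

\bibitem{Mou00} A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46--55.

\bibitem{NemTro75} G.L. Nemhauser, L.E. Trotter, Vertex packings: structural properties and algorithms, Math. Programming 8 (1975), 232--248.

\bibitem{Neu15} E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (2015), arXiv:1506.05127.

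\bibitem{Ope26} OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, 2026, \url{https://github.com/openai/math}.

\bibitem{Rei80} S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287--292.

\bibitem{SabSht17} S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640--660.

\bibitem{TakTak11} W. Takahashi, Y. Takeuchi, Nonlinear ergodic theorem without convexity for generalized hybrid mappings in a Hilbert space, J. Nonlinear Convex Anal. 12 (2011), 399--406.

\bibitem{Xu02} H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240--256.

\bibitem{Xu04} H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279--291.

\bibitem{XuAltAlzChe22} H.-K. Xu, N. Altwaijry, I. Alzughaibi, S. Chebbi, The viscosity approximation method for accretive operators in Banach spaces, J. Nonlinear Var. Anal. 6 (2022), 37--50.

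\end{thebibliography}

\end{document}
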